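\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{A Dimension-Free Algorithm with Optimal Oracle Complexity for the $\ell_0$ Regularization Problem and Its Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $\ell_0$ regularization problem and its capped-$\ell_1$ relaxation for a nonsmooth convex loss with Lipschitz constant $L_f$. Smoothing proximal gradient methods reach stationary points of these problems at sublinear rates. We show that an $\epsilon$-global minimizer can be found with $O(\log(1/\epsilon))$ subgradient evaluations, with a constant that does not depend on the number of variables. No growth or restricted isometry condition is needed. Let $\lambda$ be the penalty parameter, $v$ the cap, $R>v$ a bound on the entries and $s$ a bound on the sparsity, and put $N_v=(L_fv/\lambda)^2$ and $N_R=(L_fR/\lambda)^2$. For $1\le s\le\sqrt{N_R}/2$ and small $\epsilon$, the dimension-free oracle complexity equals $\frac{N_R^s}{s!}(s+N_v)\log(1/\epsilon)$ up to absolute constants. The upper bound is deterministic, and the lower bound holds for randomized methods. The main step is a result on convex problems: the dimension-free complexity of minimizing $f+\tau\|\cdot\|_1$ with $\tau<L_f$ is of order $(L_f/\tau)^2\log(1/\epsilon)$, in contrast with the order $\epsilon^{-2}$ that holds without the penalty.
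\end{abstract}

\section{Introduction}

This paper is about the capped-$\ell_1$ model of Bian and Chen \cite{BC},
\begin{equation}\label{cap}
\min_{x\in\X}\ \F(x):=f(x)+\lambda\Phi(x),\qquad \Phi(x)=\sum_{j=1}^n\min\{1,|x_j|/v\}.
\end{equation}
Here $\X=\{x\in\R^n:l\le x\le u\}$ is a box containing the origin and $\lambda,v>0$. The loss $f:\R^n\to[0,\infty)$ is convex, possibly nonsmooth, and $L_f$-Lipschitz on $\X$ in the Euclidean norm. When $v<\lambda/L_f$, the model has the same global minimizers as the $\ell_0$ regularization problem
\begin{equation}\label{l0}
\min_{x\in\X}\ \F_{\ell_0}(x):=f(x)+\lambda\|x\|_0 .
\end{equation}
When $v$ is at least as large as every entry allowed by $\X$, it is the $\ell_1$ regularization problem with weight $\tau:=\lambda/v$.

Bian and Chen treated \eqref{cap} by a smoothing proximal gradient algorithm. Zhang, Yang, Li and Zhang \cite{ZYLZ} added extrapolation in order to accelerate it. For their algorithm, SPGE, they gave the bound $O(k^{-(1-\sigma)})$, $\sigma\in(0,1)$, on the least squared proximal residual in $k$ iterations. Wu, Bian and Xue \cite{WBX} combined smoothing and extrapolation with hard thresholding for \eqref{l0}. More recently, Tao, Wu and Bian \cite{TWB} gave a restarted accelerated proximal ADMM that converges to a lifted stationary point of a capped-$\ell_1$ problem. For convex problems, accelerated smoothing needs about $1/\epsilon$ iterations \cite{Nes,BW}.

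Two questions remain. The first is how far acceleration can go. The second is whether the global minimum can be reached. The second question matters because the origin is always a lifted stationary point when $v<\lambda/L_f$, so stationarity alone says little. Classical results suggest negative answers. Lipschitz convex minimization needs order $\epsilon^{-2}$ subgradients in high dimension, and a linear rate costs a factor $n$ \cite{NY}. Sparse approximation is NP-hard \cite{Nat}, and exhaustive search inspects $\binom ns$ supports of size $s$.

Our starting point is an observation in \cite[Theorem 3.7(i)]{ZYLZ}. A coordinate of the SPGE iterates that vanishes twice in a row stays zero, because no entry of a gradient reaches $\lambda/v$. For a general threshold, the same bound on the gradient shows that only a few entries can exceed it. With $R$ a bound on the entries of $x$, the two relevant counts are
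\begin{equation}\label{N}
N_v=\Big(\frac{L_fv}{\lambda}\Big)^2=\Big(\frac{L_f}{\tau}\Big)^2,\qquad N_R=\Big(\frac{L_fR}{\lambda}\Big)^2 .
\end{equation}
The large entries change from one point to another, so this does not reduce the problem to a known set of variables. Nevertheless, we prove that $N_v$ and $N_R$ replace $n$ in the complexity.
\begin{enumerate}[(i)]
\item The convex function $f+\tau\|\cdot\|_1$ can be minimized with $O((1+N_v)\log(1/\epsilon))$ subgradients.
\item Problem \eqref{cap} can be solved globally, for every cap, through a number of such convex problems that does not depend on $n$. If a solution has at most $s\le N_R/2$ entries of modulus at least $v$, then $24N_R^s/s!$ convex problems suffice. Problem \eqref{l0} is a special case.
\item For small $\epsilon$, the bound (i) is optimal up to an absolute constant when $N_v>1$. The same is true of the total cost in (ii) when $v<R$ and $1\le s\le\sqrt{N_R}/2$.
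\end{enumerate}
To our knowledge, no dimension-free linear rate was previously known for any of these problems under convexity and Lipschitz continuity alone. Our bounds count oracle calls, and the work between two calls is much heavier than an iteration of SPGE.

The closest dimension-free results have polynomial dependence on $1/\epsilon$. Greedy methods give approximate solutions whose support grows with the accuracy \cite{SSZ}. Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM} improve the exponent in $\epsilon^{-2}$ when the feasible set is smaller than the ball of the norm in which $f$ is Lipschitz.

Several ingredients of our proofs come from earlier work. We use the centre of gravity method \cite{Lev,New}, accuracy certificates \cite{NOR}, and the idea of discarding variables by a dual solution, as in safe screening \cite{EVR,AG}. Centroids of log-concave priors have been used in classification \cite{GNT}, and the volume of a thickened set is used as a potential in \cite{LPS}. Branching on large gradient entries appears in multipath matching pursuit \cite{KWS}. The lower bound builds on the nested construction of \cite{NY} and its randomized analysis in \cite{BGP}. What is new is the way a changing set of coordinates is paid for in (i), the weights that limit the search in (ii), and the embedding of $\binom ms$ independent convex problems in one loss in (iii).

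Section 2 collects the definitions and states the results. Section 3 presents the algorithms and proves the upper bounds. Section 4 proves the lower bound, and Section 5 concludes.

\medskip\noindent\textbf{Notations.} The Euclidean norm is $\|\cdot\|$. For $J\subseteq\{1,\dots,n\}$, we write $J^c$ for the complement, $x_J\in\R^J$ for the subvector, and $K_J=\{x_J:x\in K\}$. Vectors in $\R^J$ are extended by zeros when needed. We put $C_J=[-\frac12,\frac12]^J$ and $P(x)=\{j:|x_j|\ge v\}$.

\section{Preliminaries and main results}

The following assumption is in force throughout.

\begin{assumption}\label{A}
$\X\subseteq[-R,R]^n$. An oracle call at $y\in\X$ returns $f(y)$ and a vector $g$ with $\|g\|\le L_f$ such that $f(x)\ge f(y)+\langle g,x-y\rangle$ for all $x\in\X$.
\end{assumption}

If the box is unbounded and $\F$ is level bounded, as in \cite{BC,ZYLZ}, one intersects $\X$ with a cube $[-R,R]^n$ containing a global minimizer. Theorem \ref{lower} shows that the dependence on $R$ cannot be removed.

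Let $\theta_1(t)=0$, $\theta_2(t)=t/v-1$ and $\theta_3(t)=-t/v-1$. For $d\in\{1,2,3\}^n$, the function $\Phi^d(x)=\sum_j(|x_j|/v-\theta_{d_j}(x_j))$ is convex and satisfies $\Phi^d\ge\Phi$.

\begin{definition}
A point $x\in\X$ is an \emph{$\epsilon$-minimizer} of \eqref{cap} if $\F(x)\le\min_\X\F+\epsilon$. It is \emph{$\epsilon$-lifted stationary} if $\F(x)\le\min_\X(f+\lambda\Phi^d)+\epsilon$ for some $d$ with $\Phi^d(x)=\Phi(x)$.
\end{definition}

By convexity, the case $\epsilon=0$ is the lifted stationarity of \cite{BC,PRA}. Since $\Phi^d\ge\Phi$, every $\epsilon$-minimizer is $\epsilon$-lifted stationary.

For $P\subseteq\{1,\dots,n\}$ define the convex functions
\[
p_P(x)=\begin{cases}\lambda|P|+\tau\|x_{P^c}\|_1,&x\in\X,\\ +\infty,&x\notin\X,\end{cases}\qquad \F_P=f+p_P .
\]
Then $\F\le\F_P$, and $\F(x)=\F_{P(x)}(x)$ for $x\in\X$.

\begin{definition}
An \emph{$\epsilon$-certificate for $P$} is a pair $(x,\psi)$, where $x\in\X$ and $\psi$ is an affine function, such that $\psi\le f$ on $\X$, $\|\nabla\psi\|\le L_f$, and
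\[
\F_P(x)\le\min(\psi+p_P)+\epsilon .
\]
\end{definition}

\begin{lemma}\label{elem}
\begin{enumerate}[(i)]
\item Every global minimizer $x$ of \eqref{cap} satisfies $|P(x)|\le\min\{f(0)/\lambda,N_R\}$.
\item If $v\le\lambda/L_f$, then $\F_{\ell_0}(x_{P(x)})\le\F(x)\le\F_{\ell_0}(x)$ on $\X$. Hence $\epsilon$-minimizers of \eqref{cap} and \eqref{l0} can be converted into each other without oracle calls.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t=|P(x)|$. Then $\lambda t\le\F(x)\le f(0)$. Setting the entries in $P(x)$ to zero lowers the penalty by $\lambda t$ and raises $f$ by at most $L_fR\sqrt t$. Thus $t\le N_R$.

(ii) Setting the entries outside $P(x)$ to zero lowers the penalty by $\tau\|x_{P(x)^c}\|_1$ and raises $f$ by at most $L_f\|x_{P(x)^c}\|_1$. Also $\Phi\le\|\cdot\|_0$.
\end{proof}

We use two published inequalities. The first is Gr\"unbaum's inequality for log-concave measures.

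\begin{lemma}[{\cite[Lemma 5.12]{LV}}]\label{grun}
For a probability measure on $\R^n$ with a log-concave density, every closed half-space containing the centroid has measure at least $1/e$.
\end{lemma}

\begin{lemma}[\cite{Sid}]\label{sidak}
If $(Z_1,\dots,Z_T)$ is a centred Gaussian vector and $c>0$, then $\Pr(\max_i|Z_i|\le c)\ge\prod_i\Pr(|Z_i|\le c)$.
\end{lemma}

We can now state the results. For $0<\epsilon<L_fR$ and an integer $h\ge1$, put
\[
T(h,\epsilon)=1+2600\,h\,\big\lceil\log_2(L_fR\sqrt h/\epsilon)\big\rceil .
\]

\begin{theorem}\label{convex}
For every $n$ and every $P$, Algorithm \ref{alg1} returns an $\epsilon$-certificate for $P$ after at most $T(|P|+\lceil4N_v\rceil,\epsilon)$ oracle calls.
\end{theorem}

\begin{theorem}\label{global}
Let $s\ge0$ be an integer and
\[
B=2\sum_{t=0}^s(s-t+1)^2\,\frac{N_R^t}{t!}.
\]
For every $n$, Algorithm \ref{alg2} computes at most $B$ certificates and makes at most $B\cdot T(s+\lceil4N_v\rceil,\epsilon)$ oracle calls. Its output $\bar x$ satisfies
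\[
\F(\bar x)\le\F(x^*)+\epsilon\qquad\text{for all $x^*\in\X$ with $|P(x^*)|\le s$.}
\]
In particular, $\bar x$ is an $\epsilon$-minimizer when $s\ge\lfloor\min\{f(0)/\lambda,N_R\}\rfloor$. One always has $B\le2(s+1)^2e^{N_R}$, and $B\le24N_R^s/s!$ if $s\le N_R/2$.
\end{theorem}

\begin{theorem}\label{lower}
Let $s,m_1,m_2$ be integers with $0\le m_2<N_v$. Suppose that either
\begin{enumerate}[(a)]
\item $1\le s\le m_1<N_R$ and $v<R$, or
\item $s=m_1=0$ and $m_2\ge1$.
\end{enumerate}
Let $\X=[0,R]^{m_1+m_2}$. There is $\epsilon_0>0$, depending only on $s,m_1,m_2,L_f,R,\lambda,v$, such that the following holds for $0<\epsilon\le\epsilon_0$. Suppose that a randomized method makes at most $T$ calls and returns an $\epsilon$-minimizer with probability at least $2/3$, for every loss and oracle satisfying Assumption \ref{A} and $f(0)<(s+1)\lambda$. Then
\[
T+1\ \ge\ \frac13\binom{m_1}{s}(s+m_2)\big\lfloor\log_{16}(\epsilon_0/\epsilon)\big\rfloor .
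\]
In case (b), the same bound holds for finding an $\epsilon$-lifted stationary point.
\end{theorem}

Fix $L_f,R,\lambda,v$. The \emph{complexity} of a task is the least number of calls with which a randomized method performs it with probability at least $2/3$, for all $n$, $\X$, $f$ and oracles as in Assumption \ref{A}. We write $\asymp$ for equality up to absolute constant factors, valid for all sufficiently small $\epsilon$.

\begin{corollary}\label{cor}
\begin{enumerate}[(i)]
\item If $\tau<L_f$, the complexity of minimizing $f+\tau\|\cdot\|_1$ on $\X$ to accuracy $\epsilon$ is $\asymp(L_f/\tau)^2\log(1/\epsilon)$.
\item Let $1\le s\le\sqrt{N_R}/2$, and consider the losses with $f(0)<(s+1)\lambda$. The complexity of finding an $\epsilon$-minimizer is
\[
\asymp\frac{N_R^s}{s!}\,(s+N_v)\log\frac1\epsilon\quad\text{for \eqref{cap} with $v<R$},\qquad
\asymp\frac{N_R^s}{(s-1)!}\log\frac1\epsilon\quad\text{for \eqref{l0}.}
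\]
\item The complexity of finding an $\epsilon$-lifted stationary point is zero if $v\le\lambda/L_f$. If $v>\lambda/L_f$, then for small $\epsilon$ it lies between two positive multiples of $\log(1/\epsilon)$, with factors depending only on $N_v$ and $N_R$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $m_2=\lceil N_v\rceil-1$ in Theorem \ref{lower}.

(i) Choose $v=R$ and $\lambda=\tau R$, so that $\F=\F_\emptyset$ on $\X$. Since $N_v>1$, we have $m_2\ge N_v/2$. Apply Theorem \ref{convex} and case (b).

(ii) With $m_1=\lceil N_R\rceil-1$ we have
\[
\binom{m_1}s\ge\frac{(N_R-s)^s}{s!}\ge\Big(1-\frac{s^2}{N_R}\Big)\frac{N_R^s}{s!}\ge\frac34\,\frac{N_R^s}{s!},\qquad s+m_2\ge\frac{s+N_v}2 .
\]
Apply Theorem \ref{global} and case (a). For \eqref{l0}, take $v=\lambda/L_f<R$ and use Lemma \ref{elem}(ii).

(iii) If $\tau\ge L_f$, the origin minimizes $f+\tau\|\cdot\|_1$ and is lifted stationary. Otherwise apply Theorem \ref{global} with $s=\lfloor N_R\rfloor$ and case (b).
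\end{proof}

\section{The dimension-free algorithm and its convergence analysis}

\subsection{The convex subproblem}

Fix $P$, and write $p=p_P$ and $h=|P|+\lceil4N_v\rceil$. We may assume $n>h$, after appending variables that are constrained to be zero.

If the oracle has been called at the points $y^i$ and has returned the vectors $g^i$, define
\[
M(x)=\max_i\{f(y^i)+\langle g^i,x-y^i\rangle\}+p(x),\qquad U=\min_i\F_P(y^i),
\]
\[
\gap=U-\min M\ge0,\qquad K=\{x:M(x)\le U\}.
\]
The set $K$ is nonempty, compact and convex. Further calls can only shrink $K$ and decrease the gap. By the minimax theorem, some convex combination $\psi$ of the linearizations satisfies $\min(\psi+p)=\min M$. We call $\psi$ an \emph{aggregate}. If $\gap\le\epsilon$, the best query point and an aggregate form an $\epsilon$-certificate.

The first lemma shows that $K$ is thin outside $h$ coordinates. Since $\|\nabla\psi\|\le L_f$, at most $4N_v$ entries of $\nabla\psi$ exceed $\tau/2$ in modulus. So there is a set $H$ with
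\begin{equation}\label{H}
|H|=h,\qquad H\supseteq P\cup\{j:|\nabla_j\psi|>\tau/2\}.
\end{equation}

\begin{lemma}\label{thin}
If $\gap\le\delta$ and $H$ satisfies \eqref{H} for an aggregate $\psi$, then
\begin{equation}\label{tail}
\|x_{H^c}\|_1\le2\delta/\tau\qquad\text{for all }x\in K .
\end{equation}
This remains true after further calls.
\end{lemma}

\begin{proof}
For $x\in K$ the vector $x_H$ lies in $\X$, and
\[
U\ge\psi(x)+p(x)\ge\psi(x_H)+p(x_H)+\frac\tau2\|x_{H^c}\|_1\ge\min M+\frac\tau2\|x_{H^c}\|_1 .
\]
The last assertion holds because $K$ shrinks.
\end{proof}

Subgradients of $p$ can have norm $\tau\sqrt{n-|P|}$ or more. The next lemma produces cuts whose normals are bounded independently of $n$.

\begin{lemma}\label{cut}
Let $c\in\R^n$, and let $y$ minimize $p(\cdot)+L_f\|\cdot-c\|$. After a call at $y$, one can compute a vector $a$ with $\|a\|\le2L_f$ and
\begin{equation}\label{cuteq}
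M(x)\ge U+\langle a,x-c\rangle\qquad\text{for all }x .
\end{equation}
This remains true after further calls.
\end{lemma}

\begin{proof}
The optimality condition for $y$ gives $q\in\partial p(y)$ with $\|q\|\le L_f$ and $\langle q,c-y\rangle=L_f\|c-y\|$. Let $g$ be the vector returned at $y$, and put $a=g+q$. Then $\langle a,c-y\rangle\ge0$, so
\[
M(x)\ge\F_P(y)+\langle a,x-y\rangle\ge U+\langle a,x-c\rangle .
\]
Later calls can only increase $M$ and decrease $U$.
\end{proof}

The algorithm cuts through centroids of a measure that is uniform in the coordinates in $H$ and Gaussian in the others.

\begin{algo}[Gaussian centroid algorithm]\label{alg1}\leavevmode

\noindent\textbf{Initialization:} Call the oracle at $0$ and set $\delta=L_fR\sqrt h$.

\noindent\textbf{While} $\delta>\epsilon$, perform the following pass.
\begin{description}
\item[Step 1.] Compute an aggregate and choose $H$ as in \eqref{H}. Set
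\[
b=\frac{\delta}{8L_f\sqrt h},\qquad\rho=\frac{\delta}{32L_f}.
\]
\item[Step 2.] As long as $\gap>\delta/2$, run a \emph{block}, defined as follows. Take the current set $K$. Let $\nu$ be the product of Lebesgue measure on $K_H+bC_H$ and the Gaussian measure $\gamma=N(0,\rho^2I)$ on $\R^{H^c}$. Set $G_0=\R^n$. For $i=1,\dots,1300h$, let $c^i$ be the centroid of $\nu$ restricted to $G_{i-1}$, apply Lemma \ref{cut} at $c^i$ to obtain $a^i$, and set
\[
G_i=G_{i-1}\cap\{x:\langle a^i,x-c^i\rangle\le0\}.
\]
If $a^i=0$, then $\gap=0$ by \eqref{cuteq}, and the block ends at once.
\item[Step 3.] Replace $\delta$ by $\delta/2$.
\end{description}
\textbf{Output:} The best query point and an aggregate.
\end{algo}

The measure $\nu$ is finite, nonzero and log-concave. By Lemma \ref{grun}, when $a^i\ne0$,
\begin{equation}\label{mass}
e^{-1}\nu(G_{i-1})\le\nu(G_i)\le(1-e^{-1})\nu(G_{i-1}).
\end{equation}
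So all the centroids exist. After the first call, which returns some $g$, and with $H$ as in \eqref{H}, we have $M(x)-U\ge-R\|g_H\|_1\ge-L_fR\sqrt h$. Hence $\gap\le\delta$ at the start of the first pass. Step 2 ensures the same for later passes. Therefore \eqref{tail} holds throughout each pass.

The analysis uses the auxiliary quantity
\[
V(K,J,b)=\log\frac{\vol(K_J+bC_J)}{b^{|J|}}\ge0 .
\]
It does not increase when $K$ shrinks. A block that fails to finish its pass decreases it by a multiple of $h$.

\begin{lemma}\label{block}
Suppose that a block changes $K$ to $K'$, and that $\gap>\delta/2$ at its end. Then
\[
V(K',H,b)\le V(K,H,b)-7h .
\]
\end{lemma}

\begin{proof}
Let $T=1300h$. Let $M$ and $U$ refer to the end of the block, let $\hat x$ minimize $M$, and put $K''=\frac12(\hat x+K')\subseteq K'$. By convexity, $M\le U-\delta/4$ on $K''$. So \eqref{cuteq} gives
\[
\langle a^i,x-c^i\rangle\le-\delta/4\qquad(x\in K'',\ 1\le i\le T).
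\]
For $\xi\in bC_H$ we have $|\langle a^i,\xi\rangle|\le2L_f\cdot b\sqrt h/2=\delta/8$. Define
\[
W=\{w\in\R^{H^c}:|\langle a^i,w\rangle|\le\delta/8\text{ for }1\le i\le T\}.
\]
It follows that $K''+bC_H+W\subseteq G_T$.

Under $\gamma$, each $\langle a^i,w\rangle$ has standard deviation at most $2L_f\rho=\delta/16$. Lemma \ref{sidak} gives $\gamma(W)\ge0.95^T$. As $W$ is symmetric, for every $z\in\R^{H^c}$,
\[
\gamma(z+W)=e^{-\|z\|^2/(2\rho^2)}\int_W\cosh\big(\langle z,w\rangle/\rho^2\big)\,d\gamma(w)\ge e^{-\|z\|^2/(2\rho^2)}\,0.95^T .
\]
If $z=x_{H^c}$ with $x\in K''$, then \eqref{tail} gives $\|z\|^2/(2\rho^2)\le2048N_v\le512h$.

Thus, over every point of $K''_H+bC_H$, the fibre of $G_T$ has Gaussian measure at least $e^{-512h}0.95^T$. The set $K''_H+bC_H$ is contained in $K_H+bC_H$, and it contains a translate of $\frac12(K'_H+bC_H)$. Fubini's theorem and \eqref{mass} now give
\[
2^{-h}e^{-512h}\,0.95^T\vol(K'_H+bC_H)\le\nu(G_T)\le(1-e^{-1})^T\vol(K_H+bC_H).
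\]
Since $(1-e^{-1})/0.95<e^{-0.4}$, the quantity $V$ decreases by at least $520h-513h=7h$.
\end{proof}

The set $H$ may change almost completely between passes. The next lemma bounds the cost of this change. Here it matters that \eqref{tail} is a bound in the $\ell_1$ norm.

\begin{lemma}\label{change}
If $K$ satisfies \eqref{tail}, $b=\delta/(8L_f\sqrt h)$ and $|H'|=h$, then
\[
V(K,H',b/2)\le V(K,H,b)+5h .
\]
\end{lemma}

\begin{proof}
Since $\frac b2C_{H'}\subseteq bC_{H'}$, we have $V(K,H',b/2)\le V(K,H',b)+h\log2$.

Put $I=H\cup H'$. Over each point of $K_{H'}+bC_{H'}$, the fibre of $K_I+bC_I$ contains a cube of side $b$. Hence $V(K,H',b)\le V(K,I,b)$.

Let $J=H'\setminus H$. If $J$ is empty, we are done. Otherwise let $B_1$ be the unit $\ell_1$ ball of $\R^J$. We have $2\delta/(\tau b)=16\sqrt{N_vh}\le8h$ and $C_J\subseteq\frac h2B_1$. By \eqref{tail},
\[
K_I+bC_I\subseteq(K_H+bC_H)\times\tfrac{17}2hbB_1 .
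\]
Finally,
\[
\vol\big(\tfrac{17}2hB_1\big)=\frac{(17h)^{|J|}}{|J|!}\le17^he^h\le e^{4h}.
\]
So $V(K,I,b)\le V(K,H,b)+4h$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
There are at most $k=\lceil\log_2(L_fR\sqrt h/\epsilon)\rceil$ passes. In the first pass $b=R/8$, so initially $V\le h\log17\le3h$. By Lemma \ref{change}, each transition to a new pass raises $V$ by at most $5h$. By Lemma \ref{block}, each block that does not finish its pass lowers $V$ by at least $7h$. The other blocks do not raise $V$.

As $V\ge0$, at most $(3+5(k-1))/7\le k$ blocks fail to finish their pass. Hence the algorithm stops after at most $2k$ blocks, that is, after at most $1+2600hk$ calls. At that time $\gap\le\epsilon$.
\end{proof}

\subsection{The global search}

It remains to choose the sets $P$. We grow them one index at a time, weight each extension by a squared entry of the certificate, and discard the sets of small weight. Put
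\[
\vartheta_t=\frac1{2(s-t+1)^2}\quad(0\le t\le s),\qquad\text{so that}\quad\sum_{t=1}^s\vartheta_t<\frac{\pi^2}{12}<1 .
\]

\begin{algo}[Weighted support search]\label{alg2}\leavevmode

\noindent\textbf{Initialization:} Set $\mathcal B_0=\{\emptyset\}$ and $\omega(\emptyset)=1$.

\noindent\textbf{For} $t=0,\dots,s$:
\begin{description}
\item[Step 1.] For each $P\in\mathcal B_t$, compute an $\epsilon$-certificate $(x^P,\psi^P)$ by Algorithm \ref{alg1}. Put $g^P=\nabla\psi^P$.
\item[Step 2.] If $t<s$, define, for each set $Q$ with $|Q|=t+1$,
\[
\omega(Q)=\frac1{t+1}\sum_{\substack{P\in\mathcal B_t,\ j\notin P\\ P\cup\{j\}=Q}}\omega(P)\Big(\frac{Rg^P_j}{\lambda}\Big)^2,
\]
and let $\mathcal B_{t+1}$ consist of those $Q$ with $\omega(Q)\ge\vartheta_{t+1}$.
\end{description}
\textbf{Output:} A point $\bar x$ with the least value of $\F$ among the computed points $x^P$.
\end{algo}

The next lemma says that a certificate for a poor subset of a good support puts substantial weight on the missing indices.

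\begin{lemma}\label{missing}
Let $x^*\in\X$, $S=P(x^*)$ and $P\subseteq S$. Let $(x,\psi)$ be an $\epsilon$-certificate for $P$ with $\F(x)>\F(x^*)+\epsilon$, and put $g=\nabla\psi$. Then $P\ne S$ and
\[
\sum_{j\in S\setminus P}\Big(\frac{Rg_j}\lambda\Big)^2\ge|S\setminus P| .
\]
\end{lemma}

\begin{proof}
Let $x'\in\X$ be obtained from $x^*$ by setting the entries in $S\setminus P$ to zero. Then
\begin{align*}
\F(x^*)&<\F_P(x)-\epsilon\le\psi(x')+p_P(x')\\
&\le f(x^*)+R\|g_{S\setminus P}\|_1+\lambda|P|+\tau\|x^*_{S^c}\|_1
=\F(x^*)+R\|g_{S\setminus P}\|_1-\lambda|S\setminus P| .
\end{align*}
Thus $R\|g_{S\setminus P}\|_1>\lambda|S\setminus P|$. This is impossible if $P=S$. Otherwise the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
We first count the sets. Since $\sum_j(Rg_j^P/\lambda)^2\le N_R$,
\[
\sum_{Q\in\mathcal B_{t+1}}\omega(Q)\le\frac{N_R}{t+1}\sum_{P\in\mathcal B_t}\omega(P).
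\]
So $\mathcal B_t$ has total weight at most $N_R^t/t!$, and $|\mathcal B_t|\le N_R^t/(t!\,\vartheta_t)$. Summing over $t$ gives $B$, and Theorem \ref{convex} bounds the number of calls. The estimate $B\le2(s+1)^2e^{N_R}$ is immediate. If $s\le N_R/2$, then $N_R^t/t!\le2^{t-s}N_R^s/s!$ for $t\le s$. Together with $\sum_{i\ge0}(i+1)^22^{-i}=12$, this gives $B\le24N_R^s/s!$.

Next, let $S=P(x^*)$ have $k\le s$ elements, and suppose that $\F(\bar x)>\F(x^*)+\epsilon$. Then Lemma \ref{missing} applies to every visited subset of $S$. In particular, $S\notin\mathcal B_k$. Consider the averages
\[
\bar\omega_t=\binom kt^{-1}\sum_{P\in\mathcal B_t,\ P\subseteq S}\omega(P),\qquad0\le t\le k .
\]
For $t<k$, Lemma \ref{missing} gives
\[
\sum_{Q\subseteq S,\ |Q|=t+1}\omega(Q)\ge\frac{k-t}{t+1}\binom kt\bar\omega_t=\binom k{t+1}\bar\omega_t .
\]
Each discarded set has weight less than $\vartheta_{t+1}$, so $\bar\omega_{t+1}\ge\bar\omega_t-\vartheta_{t+1}$. Since $\bar\omega_0=1$, we obtain $\bar\omega_k>0$. This means that $S\in\mathcal B_k$, a contradiction.

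The assertion about $\epsilon$-minimizers follows from Lemma \ref{elem}(i).
\end{proof}

\begin{remark}
The upper bounds also apply in the smoothing framework of \cite{BC,ZYLZ}. Suppose that one can evaluate convex functions $\widetilde f(\cdot,\mu)$ with $|\widetilde f-f|\le\kappa\mu$ and $\|\nabla\widetilde f\|\le L_f$ on $\X$. Running Algorithm \ref{alg2} on $\widetilde f(\cdot,\mu)$ with $\mu\le\epsilon/\kappa$ gives the conclusion of Theorem \ref{global} with accuracy $3\epsilon$. The number of calls does not depend on $\mu$.
\end{remark}

\begin{example}\label{ex}
Consider the $\ell_1$ loss used in the experiments of \cite{BC,ZYLZ},
\[
f(x)=\frac1m\|Ax-b\|_1=\max_{\zeta\in[-1,1]^m}\frac1m\zeta^T(Ax-b).
\]
Let $L_f$ be the average Euclidean norm of the rows of $A$. Each affine function in the maximum has a gradient of norm at most $L_f$. Minimizing $\F_P$ is a linear program, and a primal-dual solution is a $0$-certificate. The analysis of Algorithm \ref{alg2} holds with $\epsilon=0$ when these certificates are used in Step 1. Hence an \emph{exact} global minimizer of \eqref{cap} or \eqref{l0} is obtained from at most $2(N_R+1)^2e^{N_R}$ linear programs, whatever the values of $m$ and $n$. No centroids are needed in this case.
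\end{example}

\section{The lower bound}

This section proves Theorem \ref{lower}. We attach a random convex problem to each support of size $s$. One support is slightly better than the others, and a method cannot recognize it before solving its convex problem.

We write points of $\X$ as $(x,z)\in[0,R]^{m_1}\times[0,R]^{m_2}$. The letters $P$ and $S$ denote $s$-element subsets of $\{1,\dots,m_1\}$.

\medskip\noindent\textbf{Constants.} In case (a), choose $\kappa$ with
\[
\frac\lambda R<\kappa<\min\Big\{\frac{L_f}{\sqrt{m_1}},\ \tau,\ \frac{(s+1)\lambda}{sR}\Big\}.
\]
In case (b), put $\kappa=0$. Next choose $\eta>0$ so small that $\eta\le\frac12\min\{v,R\}$ and $\tau(m_2+1)\eta<\lambda$, and in case (a) also
\begin{equation}\label{eta}
\kappa(R-s\eta)\ge\lambda+\tau(m_2+1)\eta .
\end{equation}
Then choose $\alpha>0$ so small that
\[
2\alpha R\le\tau\eta,\qquad\tau\sqrt{m_2}+4\alpha\sqrt{m_1+1}\le L_f .
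\]
In particular, $4\alpha\le\tau$. Put
\[
\beta_r=\frac{\alpha\eta}{8}16^{-r},\qquad\epsilon_0=\frac{\beta_0}2,\qquad D=\lfloor\log_{16}(\epsilon_0/\epsilon)\rfloor .
\]
We may assume $D\ge1$. Note that $\epsilon<\beta_D<\tau\eta/2<\lambda$.

\medskip\noindent\textbf{Chains.} A \emph{chain} is given by a starting point $c_0$ and signs $\sigma_0,\dots,\sigma_{D-1}\in\{-1,1\}$. For $0\le r<D$ define
\[
c_{r+1}=c_r-\sigma_r\eta4^{-r-1},\qquad
\chi_r(t)=\alpha4^{-r}\sigma_r(t-c_r)+\beta_r,\qquad
E_r(t)=\alpha4^{-r}|t-c_r|+\beta_r .
\]
The function $E_r$ depends only on the signs before $\sigma_r$. Every $c_r$ lies within $\eta/3$ of $c_0$.

\begin{lemma}\label{chain}
For $0\le r\le r'<D$ we have $\chi_{r'}\le E_r$, $E_r>\beta_D$ and $\chi_r(c_D)\le0$. Moreover, for every $t$, at least one of the two values of $\sigma_r$ gives $\chi_r(t)=E_r(t)$.
\end{lemma}

\begin{proof}
We have $E_{r+1}(t)\le\alpha4^{-r-1}|t-c_r|+\beta_r/2+\beta_r/16\le E_r(t)$ and $\chi_{r'}\le E_{r'}$. Also $\sigma_r(c_D-c_r)\le-\frac23\eta4^{-r-1}$, so $\chi_r(c_D)\le\alpha\eta16^{-r}(\frac18-\frac16)<0$. The other assertions are clear.
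\end{proof}

\noindent\textbf{The loss.} To each $P$ attach $s+m_2$ chains. There is one for each variable $x_j$ with $j\in P$, starting at $R-\eta/2$, and one for each variable $z_j$, starting at $\eta/2$. All signs are independent and uniform. Choose $S$ uniformly and independently of the signs.

Put $A_P(x)=-4\alpha\sum_{j\notin P}x_j$. Let $\Gamma(x,z)$ be the maximum of the following affine functions:
\begin{itemize}
\item the constant $0$;
\item the \emph{pieces} $A_P(x)+\chi_r(t)$, for every $P$, every chain of $P$ and every $r<D$, where $t$ is the variable of that chain;
\item the \emph{floors} $A_P(x)+\beta_D$, for every $P\ne S$.
\end{itemize}
Define
\[
f(x,z)=\max\Big\{\kappa\Big(s(R-\eta)-\sum_jx_j\Big),\ \ \tau\sum_j|z_j-\eta|+\Gamma(x,z)\Big\}.
\]
This function is convex and nonnegative. By the choice of $\kappa$ and $\alpha$, all its subgradients have norm at most $L_f$. On $[0,R]$ we have $\chi_r\le E_0\le2\alpha R$. Therefore
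\[
f(0)\le\max\{\kappa sR,\ \tau(m_2+1)\eta\}<(s+1)\lambda .
\]

\begin{lemma}\label{identify}
Let $(x,z)$ be an $\epsilon$-minimizer, or in case (b) an $\epsilon$-lifted stationary point. Put $x'=x_{P(x)}$. Then $A_S(x')=0$ and $\Gamma(x',z)\le\epsilon$.
\end{lemma}

\begin{proof}
Define $(x^*,z^*)$ by giving the variable of each chain of $S$ the value $c_D$ of that chain, and setting $x_j^*=0$ for $j\notin S$. At this point the pieces of $S$ are nonpositive by Lemma \ref{chain}. For $P\ne S$ we have $A_P(x^*)\le-2\alpha R$, so the pieces and the floor of $P$ are nonpositive as well. Thus $\Gamma(x^*,z^*)=0$. Since $x_j^*>R-\eta$ on $S$ and $0<z_j^*<\eta$,
\[
\F(x^*,z^*)\le F_0:=\lambda s+\tau m_2\eta .
\]

Let $(x,z)$ satisfy $\F(x,z)\le F_0+\epsilon$. The loss is $\tau$-Lipschitz in each $x_j$, so $\F(x',z)\le F_0+\epsilon$ too. Let $t=|P(x)|$. If $t<s$, then \eqref{eta} gives
\[
\F(x',z)\ge\kappa\big((s-t)R-s\eta\big)+\lambda t\ge\lambda(s-1)+\kappa(R-s\eta)\ge F_0+\tau\eta,
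\]
which is impossible. Next, $\tau|z_j-\eta|+\min\{\lambda,\tau z_j\}\ge\tau\eta$ for $z_j\ge0$. Hence
\[
\F(x',z)\ge\lambda t+\tau m_2\eta+\Gamma(x',z).
\]
It follows that $t=s$ and $\Gamma(x',z)\le\epsilon<\beta_D$. As $A_{P(x)}(x')=0$, the set $P(x)$ has no floor. So $P(x)=S$.

Finally, let $z$ be $\epsilon$-lifted stationary in case (b), with associated vector $d$. Suppose that $z_j\ge v$ for some $j$. Replacing $z_j$ by $\eta$ does not increase $\Phi^d$, and it lowers $f$ by at least $(\tau-\alpha)(v-\eta)\ge\tau\eta/2>\epsilon$. This is impossible. So all $z_j<v$, and $\lambda\Phi^d=\tau\|\cdot\|_1$. Comparison with $z^*$ gives $\F(z)\le F_0+\epsilon$, and the previous paragraph applies.
\end{proof}

\noindent\textbf{The oracle.} At each call we evaluate $\Gamma$ by the following procedure, started afresh. Every chain begins at depth $r=0$, and the \emph{record} is the affine function $0$. A chain of $P$ at depth $r<D$ is \emph{unfinished} and has the \emph{bound} $A_P(x)+E_r(t)$. All comparisons are made at the query point, and ties are broken by a fixed rule. Repeat:
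\begin{enumerate}[(1)]
\item If no unfinished chain has a bound larger than the record, stop.
\item Take an unfinished chain with the largest bound, say a chain of $P$ at depth $r$. Read $\sigma_r$, replace the record by the corresponding piece if that piece is larger, and increase the depth by one.
\item If all chains of $P$ are now finished, say that $P$ is \emph{completed}. If in addition $P\ne S$, replace the record by the floor of $P$ if that floor is larger.
\end{enumerate}
By Lemma \ref{chain}, every piece or floor that was not examined is at most the bound of some unfinished chain. So the final record attains the maximum defining $\Gamma$. Its value and gradient give the value and a subgradient of $f$. This defines an oracle satisfying Assumption \ref{A}.

\begin{proof}[Proof of Theorem \ref{lower}]
After the method returns $(x,z)$, make one more call, at $(x_{P(x)},z)$. Suppose that the method has succeeded. By Lemma \ref{identify}, the final record of this call is at most $\epsilon$, whereas an unfinished chain of $S$ would have a bound larger than $\beta_D>\epsilon$. So success implies that $S$ is completed in one of the $T+1$ calls.

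Consider a second experiment with the same signs and the same internal randomness of the method, in which every $P$ has a floor. The two experiments coincide until $S$ is first completed. The second experiment is independent of $S$. If $Z$ denotes the number of distinct sets completed in it, then
\[
\frac23\le\Pr(\text{success})\le\binom{m_1}s^{-1}\mathbb EZ .
\]

Call a sign \emph{fresh} when it is read for the first time in the second experiment. Given the past, a fresh sign is uniform. By Lemma \ref{chain}, with conditional probability at least $1/2$ its piece equals the bound of its chain. That bound was the largest one, and bounds do not increase, so the current call then reads no more signs. Hence each call reads at most two fresh signs in expectation.

Completing a set requires reading all of its $(s+m_2)D$ signs, and different sets have different signs. Therefore
\[
(s+m_2)D\,\mathbb EZ\le2(T+1).
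\]
The last two displays give $T+1\ge\frac13\binom{m_1}s(s+m_2)D$.
\end{proof}

\section{Conclusion}

For a Lipschitz convex loss, the oracle complexity of $\ell_1$, capped-$\ell_1$ and $\ell_0$ regularization is logarithmic in $1/\epsilon$ and is bounded independently of the number of variables, even when a global minimizer is required. The convex subproblems behave as if the dimension were $s+(L_fv/\lambda)^2$. The choice of the support behaves as if there were $(L_fR/\lambda)^2$ variables. The exactness condition $v<\lambda/L_f$ is the case $N_v<1$.

Some questions are not settled here. Without a sparsity bound, and for $v<R$, the factor multiplying $\log(1/\epsilon)$ lies between $2^{N_R}$ and $e^{N_R}$ up to polynomial factors, and we do not know the right base. For lifted stationarity we have determined the order in $\epsilon$, but not the best dependence on the other parameters. Our lower bound concerns the subgradient oracle and does not cover oracles for smoothing functions. Finally, we have not analysed the arithmetic cost of Algorithm \ref{alg1}, and we report no numerical experiments.

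\end{document}
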